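# The price of an unknown phase without time reversal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grover's speedup survives any known oracle phase. Without inverse queries, it disappears once the phase is uncertain over an interval. We determine the inverse-free query complexity of search for every compact set $E$ of possible phases, up to universal constants. A speedup survives exactly when $E$ has measure zero, and if $E$ has box dimension $\dim E$, searching $d$ items costs $d^{1/(2-\dim E)+o(1)}$ queries. The same law governs Hamiltonian certification when the energy gaps are promised to lie in $E$, and it yields every exponent between the Heisenberg and standard quantum limits. We also find exact leading constants. In particular, certification with perfect completeness and soundness error $\delta$ takes forward evolution time $(1+o(1))\ln(1/\delta)/(\pi\varepsilon^2)$ in high dimension. Our main lower-bound tool is a sum rule for relative entropy, analogous to the Bode–Fano limit for passive circuits. Our main algorithm is a Grover iterate that is resonant with many phases at once.

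## 1 Introduction

Quadratic quantum speedups are usually obtained by running a process alternately forwards and backwards. Recent work shows that the backward steps can be indispensable. Tang and Wright [TW25] proved this for amplitude amplification and estimation, and Wang, Carolan and Childs [WCC26] for state distinguishing. In continuous time, Allen, Caro, Chen, Gur and Lowe [ACC+26] and Escudero Gutiérrez, Lee and Zur [ELZ26] proved that certifying a high-dimensional Hamiltonian to precision $\varepsilon$ takes forward evolution time $\Omega(1/\varepsilon^2)$. With time reversal, $O(1/\varepsilon)$ suffices [GJW+26].

In the hard instances of [ACC+26], a few eigenvalues of the oracle are drawn from an interval. This prevents the algorithm from waiting for the evolution to undo itself. The same instances give an $\Omega(d\Delta)$ lower bound for search when the marked phase is known only to lie in $[\pi-\Delta,\pi+\Delta]$. At the other extreme, a single known phase allows the full speedup [Høy00].

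Between a point and an interval lie finite lists of candidates, lattices of energy levels, and fractals. This suggests the question: *Which kinds of spectral uncertainty make time reversal necessary, and what exactly does each one cost?*

We answer it for search and for certification. A forward-only algorithm pays for every phase that it can resolve within its own running time, and these costs add in quadrature.

### 1.1 Main results

A set of reals is *$\eta$-separated* if its points differ pairwise by at least $\eta$. Let $N_E(\eta)$ be the largest size of an $\eta$-separated subset of $E$. The box dimension, when it exists, is $\dim E=\lim_{\eta\to0}\ln N_E(\eta)/\ln(1/\eta)$.

**Search with an arbitrary phase set.** We first generalize the problem of search with coherent errors from [ACC+26].

**Problem 1 (Search with phase set $E$).** Let $E\subset(0,2\pi)$ be nonempty and compact, and let $M\ge1$ and $d\ge1000M$. We are given forward queries to
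$$O=\sum_{x\notin S}|x\rangle\langle x|+\sum_{x\in S}e^{i\theta_x}|x\rangle\langle x|,$$
where $S\subset[d]$ has size $0$ or $M$, and both $S$ and the phases $\theta_x\in E$ are unknown. Output NONE if $S$ is empty and an element of $S$ otherwise, with failure probability at most $\delta$.

Let $Q_\delta(E)$ be the query complexity of this problem, and put $n=\lfloor d/M\rfloor$. Phases near zero are harder to detect, so we use the weighted count
$$Z_E(\eta)=\sup\Big\{\sum_{\theta\in\mathcal N}|1-e^{i\theta}|^{-2}:\ \mathcal N\subset E\text{ is }\eta\text{-separated}\Big\}.$$

**Theorem 1.** *With universal implied constants,*
$$Q_{1/100}(E)=\Theta\big(\inf\{T>0:\ T^2\ge n\,Z_E(1/T)\}\big).$$

For $E=[\pi-\Delta,\pi+\Delta]$ with $\Delta\le\pi/2$, this is $\Theta(\sqrt n+n\Delta)$. Any $m$ candidate phases in $[\pi/2,3\pi/2]$ cost $O(\sqrt{mn})$, whereas running Grover's algorithm for each candidate costs $m\sqrt n$.

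For a fixed $E$, the quantities $Z_E$ and $N_E$ agree up to constants, and $\eta N_E(\eta)\to0$ exactly when $E$ has measure zero. Hence, as $n\to\infty$, the complexity is:

- $O(\sqrt n)$ if and only if $E$ is finite;
- $o(n)$ if and only if $E$ has Lebesgue measure zero;
- $n^{1/(2-\dim E)+o(1)}$ whenever $\dim E$ exists.

For a middle-thirds Cantor set the exponent is $0.730\ldots$.

With inverse queries, one can amplify the part of $O|s\rangle$ orthogonal to the uniform state $|s\rangle$ [BHMT02]. This costs $O(\sqrt n\,\max_{\theta\in E}|1-e^{i\theta}|^{-1})$ queries. In effect, time reversal replaces the sum in $Z_E$ by its largest term.

**Exact constants for search.** At both ends of this range we find the leading constant. Define a measure on $(0,2\pi)$ by
$$d\mu(\theta)=\frac{d\theta}{2\pi\,|1-e^{i\theta}|^2}.$$

**Theorem 2.** *Fix $E$ and $\delta\in(0,1)$, and let $n\to\infty$.*

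*(a) For every $E$, we have $Q_\delta(E)=\big(\mu(E)\ln(1/\delta)+o(1)\big)\,n$.*

*(b) If $E$ is finite and $Z=\sum_{\theta\in E}|1-e^{i\theta}|^{-2}$, then $Q_\delta(E)=(1+o(1))\arccos(\sqrt\delta)\,\sqrt{nZ}$.*

Part (a) sharpens the $\Omega(d\Delta)$ bound of [ACC+26] to
$$Q_\delta([\pi-\Delta,\pi+\Delta])=\Big(\frac{\tan(\Delta/2)}{2\pi}\ln\frac1\delta+o(1)\Big)\frac dM .$$
For $E=\{\pi\}$, part (b) is the asymptotic form of Zalka's theorem that Grover's algorithm is optimal [Zal99].

**Hamiltonian certification.** The same phenomena occur in continuous time.

**Problem 2 (Certification).** Let $H_0$ be known and $H$ unknown. Both are traceless $d\times d$ Hamiltonians of operator norm at most $1$. Given forward evolution under $H$, accept with probability at least $1-\alpha$ if $H=H_0$, and with probability at most $\delta$ if $\|H-H_0\|_2/\sqrt d\ge\varepsilon$.

Write $T_\to$ for the least total evolution time needed.

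**Theorem 3.** *Let $H_0=0$, $\alpha=\delta=1/100$ and $d\ge300/\varepsilon^2$. Let $E\subset(0,1]$ contain a point that is at least $4\varepsilon$. Suppose it is promised that any two distinct eigenvalues of $H$ differ by an element of $E$. Then, with universal implied constants,*
$$T_\to=\Theta\big(\inf\{T>0:\ \varepsilon^2T^2\ge N_E(1/T)\}\big).$$

For a fixed $E$ with a box dimension, this is $\varepsilon^{-2/(2-\dim E)+o(1)}$. For the lattice $E=\{1/m,2/m,\dots,1\}$, it is $\Theta(\min\{\sqrt m/\varepsilon,\,1/\varepsilon^2\})$. In the lattice case, using the period $2\pi m$ to simulate each backward step would cost $m/\varepsilon$.

Without any promise, we obtain the leading constant. Let $\mathrm{kl}(a\|b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}$.

**Theorem 4.** *Fix $\alpha\ge0$ and $\delta>0$ with $\alpha+\delta<1$. Let $\varepsilon\to0$ and $d\varepsilon^2\to\infty$. Then*
$$(1-o(1))\,\frac{\mathrm{kl}(1-\alpha\|\delta)}{\pi\varepsilon^2}\ \le\ T_\to\ \le\ (1+o(1))\,\frac{\ln((1-\alpha)/\delta)}{\pi\varepsilon^2},$$
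*where the lower bound holds for $H_0=0$ and the upper bound for every $H_0$.*

For $\alpha=0$, both sides are asymptotic to $\ln(1/\delta)/(\pi\varepsilon^2)$. For the errors $\alpha=\delta=1/100$ used in [ACC+26], the optimal time lies between $1.43/\varepsilon^2$ and $1.47/\varepsilon^2$.

### 1.2 Proof overview

**A sum rule.** If an algorithm makes only forward queries, its final state is analytic in the marked phase $z=e^{i\theta}$. The derivative at $z=1$ records how much query weight it places on the marked items. Poisson's inequality turns this local information into a bound on the relative entropy of the output, integrated over all phases against $\mu$. Each query adds at most one unit to this integral.

An algorithm of length $T$ that succeeds on $E$ must also nearly succeed within distance about $1/T$ of $E$. It therefore pays for that whole neighborhood, which explains the condition in Theorem 1.

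**An analytic family of ensembles.** In certification, the number of perturbed eigenvalues must vary with their size so that the Frobenius norm stays fixed. We draw the eigenvalues from the spectral measure of a $2\times2$ matrix with one free diagonal entry. The variance does not depend on that entry, and the averaged state is analytic in it.

**Resonance with many phases.** For the upper bounds, an ancilla holds a superposition of guesses for the phase. A rank-one unitary acts jointly on the index and the ancilla, so amplitude can flow from all the guesses into the correct one. We analyze this iterate through its resolvent. The resulting bound depends on a sum of nonnegative terms, so different marked phases cannot cancel. When $E$ has positive measure, short runs at random detunings already saturate the sum rule.

### 1.3 Discussion

**Comparison to earlier lower bounds.** The closest work is [ACC+26], from which we take the model and the use of sparse diagonal instances. Its proof combines an Efron–Stein inequality with Plancherel's theorem, while [ELZ26] uses an adversary argument. Both determine orders of growth. Working with logarithms of amplitudes loses no constant and also gives the dependence on $\delta$. The observation that amplitudes are polynomials in the oracle comes from the polynomial method [BBC+01].

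**Sum rules in physics.** The complex analysis we use is classical. It underlies the Bode–Fano limit on broadband matching [Fan50] and Rozanov's bound on absorbers [Roz00]. Frequency-integrated bounds on quantum Fisher information appear in [PBL+22]. Liu et al. [LAS+26] obtain a cost of $\widetilde\Theta(\sqrt m/\varepsilon)$ for detecting an oscillating field with $m$ candidate frequencies. There the sign of the coupling can be flipped freely, and the factor $\sqrt m$ comes from the signal's time dependence. Our Hamiltonian is static, and time reversal removes the factor.

**Search with errors.** Tulsi [Tul08] showed that search tolerates systematic errors that are reproducible and reversible. A thermal bath can help analog search under static errors [NCMO18], and a multilevel ancilla reservoir can make search converge robustly [CRB25]. Our ancilla plays a related role, with its spectrum and weights matched to $E$.

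**Remaining questions.** We do not close the gap in Theorem 4 for $\alpha>0$. Theorems 3 and 4 also leave open the high-precision regime $\varepsilon\ll1/\sqrt d$.

## 2 Lower bounds without time reversal

**Computational model.** As in [ACC+26], an algorithm alternates $q$ queries with fixed unitaries on the system and an arbitrary ancilla. It ends with a POVM $\{\Lambda_o\}$ indexed by its possible outputs. A query is either $O$ or $e^{-iHt_k}$ with $t_k>0$, and in the second case $T=\sum_kt_k$. When every query is the identity, we write $\psi_0^t$ for the state just before query $t+1$, $\psi_0=\psi_0^q$ for the final state, and $P_0$ for the output distribution. Relative entropy is denoted by $\mathrm{KL}$.

The following observation lets us absorb constants. Let $Z$ be either $Z_E$ or $N_E$. Call $T$ *admissible for $a$* if $T^2\ge aZ(1/T)$.

**Lemma 5 (Rescaling).** *Suppose $T$ is admissible for $a$. Then $KT$ is admissible for $Ka$ for every positive integer $K$, and $\lambda T$ is admissible for $\lambda^2a$ for every $\lambda\in(0,1]$.*

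*Proof.* Taking every $K$th point splits an $(\eta/K)$-separated set into $K$ sets that are $\eta$-separated. Hence $Z(\eta/K)\le KZ(\eta)$, which gives the first claim. The second holds because $Z$ is nonincreasing. ∎

### 2.1 Two sum rules

We use Poisson's inequality [Gar81, Chapter II]. If $F$ is bounded and analytic on a disc or half-plane and continuous up to its boundary, then $\ln|F|$ at an interior point is at most the Poisson integral of the boundary values of $\ln|F|$.

**Lemma 6 (Sum rule for phases).** *Let $\Pi_1,\dots,\Pi_n$ be mutually orthogonal projectors. Let $P_{b,\theta}$ be the output distribution of a forward-only $q$-query algorithm on the oracle $I+(e^{i\theta}-1)\Pi_b$. Then*
$$\sum_{b=1}^n\int_0^{2\pi}\mathrm{KL}(P_0\|P_{b,\theta})\,d\mu(\theta)\le q .$$

*Proof.* Fix $b$, and let $\psi(z)$ be the final vector for the oracle $I+(z-1)\Pi_b$. There are no inverse queries, so $\psi(z)$ is a polynomial in $z$. By the product rule,
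$$\langle\psi_0,\psi'(1)\rangle=\sum_{t<q}\|\Pi_b\psi_0^t\|^2=:\tau_b,\qquad\text{and}\qquad\sum_b\tau_b\le q.$$
For the outcomes with $P_0(o)>0$, define
$$F_o(z)=\frac{\langle\psi_0,\Lambda_o\psi(z)\rangle}{P_0(o)},\qquad \mathcal L(z)=\sum_oP_0(o)\ln|F_o(z)|^2. \tag{1}$$
Cauchy–Schwarz gives $|F_o(e^{i\theta})|^2\le P_{b,\theta}(o)/P_0(o)$, so $\mathcal L(e^{i\theta})\le-\mathrm{KL}(P_0\|P_{b,\theta})$. Applying Poisson's inequality to each $F_o$, we get for $0<r<1$
$$\int_0^{2\pi}\mathrm{KL}(P_0\|P_{b,\theta})\,\frac{1-r^2}{|e^{i\theta}-r|^2}\,\frac{d\theta}{2\pi}\le-\mathcal L(r).$$
The omitted outcomes satisfy $\Lambda_o\psi_0=0$, so $\sum_oP_0(o)F_o'(1)=\tau_b$. Since $F_o(1)=1$, it follows that $-\mathcal L(r)=2(1-r)\tau_b+O((1-r)^2)$.

Divide by $2(1-r)$ and let $r\to1$. Fatou's lemma gives $\int\mathrm{KL}(P_0\|P_{b,\theta})\,d\mu\le\tau_b$. Now sum over $b$. ∎

For certification, fix $g>0$ and let
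$$J_u=\begin{pmatrix}0&g\\ g&u\end{pmatrix}.$$
For real $u$, let $\nu_u$ be the spectral measure of $J_u$ in the first basis vector $|0\rangle$. It has mean $0$ and variance $g^2$. Its two atoms have opposite signs and differ by $\sqrt{u^2+4g^2}$.

Let $P_u$ be the output distribution on $H=\mathrm{diag}(h_1,\dots,h_d)$, averaged over independent $h_x\sim\nu_u$. Replacing $H$ by its traceless part changes only a global phase.

**Lemma 7 (Sum rule for energies).** *For any forward-only algorithm with total time $T$,*
$$\int_{\mathbb R}\mathrm{KL}(P_0\|P_u)\,du\le2\pi g^2T.$$
*Moreover, the $P_u$-probability of any event is $T$-Lipschitz in $u$.*

*Proof.* Add $d$ environment qubits in the state $|0^d\rangle$, and run the algorithm with the Hamiltonian
$$\widehat H_u=\sum_x|x\rangle\langle x|\otimes J_u^{(x)},$$
where $J_u^{(x)}$ acts on qubit $x$. Call the final vector $\Psi(u)$. For real $u$, diagonalizing the commuting operators $J_u^{(x)}$ shows that the output distribution is $P_u$. The Lipschitz claim follows from $\|\widehat H_u-\widehat H_{u'}\|\le|u-u'|$.

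Put $\psi(u)=(I\otimes\langle0^d|)\Psi(u)$. This is an entire function of $u$. It has norm at most $1$ when $\operatorname{Im}u\le0$, because $e^{-itJ_u}$ is then a contraction for $t\ge0$.

We expand $\psi(-iY)$ as $Y\to\infty$, with the algorithm fixed. The eigenvalues of $-iJ_{-iY}$ are the roots of $\lambda^2+Y\lambda+g^2$, namely $\lambda_1=-g^2/Y+O(Y^{-3})$ and $-Y-\lambda_1$. For fixed $t>0$, therefore,
$$e^{-itJ_{-iY}}=\frac{e^{\lambda_1t}}{Y+2\lambda_1}\begin{pmatrix}Y+\lambda_1&-ig\\-ig&\lambda_1\end{pmatrix}+O(e^{-Yt}).$$
The top-left entry is $1-g^2t/Y+O(Y^{-2})$, and the off-diagonal entries are $O(1/Y)$. A history of the environment that leaves $0^d$ and returns uses at least two off-diagonal entries, and there are finitely many histories. Thus
$$\psi(-iY)=(1-g^2T/Y)\,\psi_0+O(Y^{-2}).$$

Define $F_o$ and $\mathcal L$ by (1). Cauchy–Schwarz for $\psi_0\otimes|0^d\rangle$ and $\Psi(u)$ gives $\mathcal L(u)\le-\mathrm{KL}(P_0\|P_u)$ for real $u$. By Poisson's inequality,
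$$\int_{\mathbb R}\mathrm{KL}(P_0\|P_u)\,\frac{Y\,du}{\pi(u^2+Y^2)}\le-\mathcal L(-iY)=\frac{2g^2T}{Y}+O(Y^{-2}).$$
Multiply by $\pi Y$ and apply monotone convergence. ∎

### 2.2 Search with coherent errors

Choose disjoint sets $S_1,\dots,S_n\subset[d]$ of size $M$, and let $\Pi_b$ be the coordinate projector of $S_b$. Let $p_b$ be the $P_0$-probability that the output lies in $S_b$, so that $\sum_bp_b\le1$.

*Proof of the lower bound in Theorem 1.* The function $\theta\mapsto P_{b,\theta}(\mathrm{NONE})$ is $q$-Lipschitz. For $\theta\in E$, it is therefore at most $0.26$ on the interval $I_\theta$ of radius $1/(4q)$ around $\theta$. It is at least $0.99$ at $0$ and at $2\pi$, so $I_\theta\subset(0,2\pi)$. By Pinsker's inequality, the relative entropy on $I_\theta$ is at least $2(0.73)^2>1$.

The density of $\mu$ is convex, so $\mu(I_\theta)\ge|1-e^{i\theta}|^{-2}/(4\pi q)$. The intervals are disjoint when $\theta$ ranges over a $(1/q)$-separated set. Lemma 6 now gives
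$$q\ge\frac{n\,Z_E(1/q)}{4\pi q}.$$
So $q$ is admissible for $n/13$. By Lemma 5, $13q$ is admissible for $n$. ∎

*Proof of the lower bound in Theorem 2(a).* Let $\mathsf h$ denote binary entropy. For $\theta\in E$, data processing applied to the event that the output lies in $S_b$ gives
$$\mathrm{KL}(P_0\|P_{b,\theta})\ge(1-p_b)\ln(1/\delta)-\mathsf h(p_b).$$
By concavity, $\sum_b\mathsf h(p_b)\le n\,\mathsf h(1/n)\le\ln(en)$. Lemma 6 then yields
$$q\ge\mu(E)\big[(n-1)\ln(1/\delta)-\ln(en)\big].\qquad∎$$

For finite sets we refine the angle-tracking argument of [Zal99]. The new point is that, over a long window, the queried parts of the runs with different phases are nearly orthogonal.

*Proof of the lower bound in Theorem 2(b).* Write $E=\{\theta_1,\dots,\theta_m\}$, $\zeta_j=e^{i\theta_j}$ and $w_j=|1-\zeta_j|^{-2}/Z$. Let $\psi_{b,j}^t$ be the analogue of $\psi_0^t$ for the oracle $I+(\zeta_j-1)\Pi_b$. We include $j=0$ by setting $\zeta_0=1$. Then
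$$\langle\psi^{t+1}_{b,j},\psi^{t+1}_{b,j'}\rangle-\langle\psi^t_{b,j},\psi^t_{b,j'}\rangle=(\bar\zeta_j\zeta_{j'}-1)\,\langle\Pi_b\psi^t_{b,j},\Pi_b\psi^t_{b,j'}\rangle. \tag{2}$$
Let $\mathbb E$ average over uniform $b$ and over $j\sim w$, and define
$$f_t=\mathbb E\,|\langle\psi_0^t,\psi^t_{b,j}\rangle|.$$
We have $f_0=1$, and (2) gives $|f_{t+1}-f_t|\le2/\sqrt n$. Splitting the final overlap according to whether the output lies in $S_b$ bounds it by $\sqrt{p_b}+\sqrt\delta$. Hence $f_q\le\sqrt\delta+n^{-1/2}$.

Consider a window $t\le k<t'$ of length at most $L=\lceil n^{1/4}\rceil$. Stack the queried components over this window:
$$X_b=\bigoplus_k\Pi_b\psi_0^k,\qquad Y_{b,j}=\bigoplus_k\Pi_b\psi^k_{b,j}.$$
Then $\sum_b\|X_b\|^2\le L$. Summing (2) over the window shows that $|\langle Y_{b,j},Y_{b,j'}\rangle|\le2/|\zeta_j-\zeta_{j'}|$ for $j\ne j'$. Since $w_j^2|1-\zeta_j|^2=w_j/Z$, any unit complex numbers $\sigma_j$ satisfy
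$$\Big\|\sum_j\sigma_jw_j|1-\zeta_j|\,Y_{b,j}\Big\|^2\le\frac1Z\sum_jw_j\|Y_{b,j}\|^2+C,$$
where $C$ depends only on $E$. Choose the $\sigma_j$ to align the inner products with $X_b$. By (2) and Cauchy–Schwarz,
$$f_t-f_{t'}\le\mathbb E\,|1-\zeta_j|\,|\langle X_b,Y_{b,j}\rangle|\le\sqrt{\frac Ln}\,\Big(\frac{\mathbb E\|Y_{b,j}\|^2}{Z}+C\Big)^{1/2}.$$
Next, split $\psi^k_{b,j}$ into its components along and orthogonal to $\psi_0^k$. Minkowski's and Jensen's inequalities give
$$\big(\mathbb E\|\Pi_b\psi^k_{b,j}\|^2\big)^{1/2}\le n^{-1/2}+\sqrt{1-f_k^2}\le\sqrt{1-f_t^2}+O(n^{-1/8}).$$
Therefore, for some positive $\rho=O(n^{-1/8})$ that does not depend on the window,
$$f_t-f_{t'}\le\frac{L}{\sqrt{nZ}}\Big(\sqrt{1-f_t^2}+\rho\Big).$$
Let $\mathcal A(f)=\int_f^1(\sqrt{1-x^2}+\rho)^{-1}dx$. The integrand is increasing, so each window raises $\mathcal A(f_t)$ by at most $L/\sqrt{nZ}$. Summing over $\lceil q/L\rceil$ windows,
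$$q+L\ge\sqrt{nZ}\,\mathcal A(f_q)\ge(1-o(1))\sqrt{nZ}\,\arccos\sqrt\delta.\qquad∎$$

### 2.3 Hamiltonian certification

To apply Lemma 7, we check that its ensembles are far from zero.

**Lemma 8.** *Let $h_1,\dots,h_d\in[-1,1]$ be independent, each with mean $0$ and variance $g^2$, and let $\bar h$ be their average. Let $\eta\in(0,1)$. Except with probability at most $6/(\eta^2g^2d)$, we have $|\bar h|\le g$ and $\frac1d\sum_x(h_x-\bar h)^2\ge(1-\eta)g^2$.*

*Proof.* Since $\mathbb Eh_x^4\le g^2$, Chebyshev's inequality gives $\frac1d\sum_xh_x^2\ge(1-\eta/2)g^2$ except with probability $4/(\eta^2g^2d)$. Markov's inequality gives $\bar h^2\le\eta g^2/2$ except with probability $2/(\eta d)$. ∎

*Proof of the lower bound in Theorem 3.* Take $g=2\varepsilon$. For $\omega\in E\cap[4\varepsilon,1]$, let $u(\omega)=\sqrt{\omega^2-4g^2}$. The atoms of $\nu_{u(\omega)}$ differ by $\omega$, so the traceless part of $\mathrm{diag}(h)$ satisfies the promise and has norm at most $1$. By Lemma 8 with $\eta=3/4$, it is $\varepsilon$-far from zero with probability at least $0.99$.

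The acceptance probability is thus at most $0.02$ at $u(\omega)$, and at most $0.27$ within distance $1/(4T)$ of it. On that interval, Pinsker's inequality gives $\mathrm{KL}(P_0\|P_u)\ge1$.

Let $N'=N_{E\cap[4\varepsilon,1]}(1/T)$. The map $\omega\mapsto u(\omega)$ does not decrease distances, so there are $N'$ disjoint intervals of this kind. Lemma 7 gives $N'/(2T)\le8\pi\varepsilon^2T$. Since $N'\ge1$, it follows that $\varepsilon T\ge1/8$. Hence
$$N_E(1/T)\le N'+4\varepsilon T+1\le147\,\varepsilon^2T^2.$$
By Lemma 5, $147T$ is admissible for $1/\varepsilon^2$. ∎

*Proof of the lower bound in Theorem 4.* Take $\eta=(d\varepsilon^2)^{-1/4}$ and $g=\varepsilon/\sqrt{1-\eta}$. If $|u|\le1-2g$, then $|h_x|\le\|J_u\|\le1-g$. By Lemma 8, the traceless part of $\mathrm{diag}(h)$ has norm at most $1$ and is $\varepsilon$-far from zero with probability $1-o(1)$, uniformly in $u$. So $P_u(\mathrm{accept})\le\delta+o(1)$ throughout this range. Lemma 7 gives
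$$(2-4g)\,\big(\mathrm{kl}(1-\alpha\|\delta)-o(1)\big)\le2\pi g^2T.\qquad∎$$

## 3 Upper bounds without time reversal

### 3.1 A Grover iterate with many resonances

Let $U$ be an unknown unitary and $s$ a known unit vector. Choose unit complex numbers $\zeta_1,\dots,\zeta_m\ne1$ and a unit vector $a\in\mathbb C^m$. With $D=\mathrm{diag}(\bar\zeta_1,\dots,\bar\zeta_m)$, define
$$v=s\otimes a,\qquad V=U\otimes D,\qquad V_0=I\otimes D,\qquad y=v-V_0v.$$
Our iterate is
$$W=(I+c\,yy^\dagger)\,V,\qquad\text{where}\quad 1/c=\langle y,V_0v\rangle. \tag{3}$$
We have $\operatorname{Re}(1/c)=-\|y\|^2/2\ne0$, which is exactly the condition for $I+c\,yy^\dagger$ to be unitary. This known unitary maps $V_0v$ to $v$. So $W$ uses one forward query, and it fixes $v$ whenever $Us=s$. For $m=1$ and $\zeta_1=-1$, it is Grover's iterate.

As in quantum walk algorithms, we test whether $v$ is a fixed vector.

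**Lemma 9 (Resonance test).** *Let $T>0$, let $|1-\zeta_j|\ge16/T$ for all $j$, and let $w$ be a probability vector. There is a test that makes at most $3T$ controlled forward queries to $U$ and never rejects if $Us=s$. It rejects with probability at least $1/4$ whenever the spectral measure $\nu$ of $U$ in $s$ satisfies*
$$T^2\sum_jw_j\,|1-\zeta_j|^2\ \nu\{z:|z-\zeta_j|\le1/T\}\ \ge\ 2^{12}. \tag{4}$$

*Proof.* Replace $U$ by $I\oplus U$ and $s$ by $(\sqrt{15}\,s\oplus s)/4$. The spectral measure becomes $\frac{15}{16}\delta_1+\frac1{16}\nu$, where $\delta_1$ is the point mass at $1$. Form $W$ with $a_j=\sqrt{w_j}$.

Let $r=1-1/T$, and draw an integer $k\ge0$ with probability $(1-r)r^k$. If $k>3T$, accept. Otherwise run the Hadamard test for $W^k$ on $v$, and reject on the minus outcome. If $Us=s$, the test never rejects. In general it rejects with probability at least $(1-|G|)/2-e^{-3}$, where
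$$G=(1-r)\,\langle v,(I-rW)^{-1}v\rangle.$$
It suffices to show that (4) implies $|G|\le0.3$.

Let $A=(I-rV)^{-1}$. The Sherman–Morrison formula and the identity $rVA=A-I$ give
$$(I-rW)^{-1}=A+\frac{r\,Ay\,y^\dagger VA}{1/c+\|y\|^2-\langle y,Ay\rangle}. \tag{5}$$
Since $A+A^\dagger-I=(1-r^2)A^\dagger A$, the denominator has real part $-\frac12(1-r^2)\|Ay\|^2$.

Draw $z$ from the new spectral measure. Independently, let $\zeta=\zeta_j$ with probability $w_j$. Put
$$X=\frac{|1-\zeta|}{|\zeta-rz|}.$$
Diagonalizing $V$ and $V_0$ together shows that $\|Ay\|^2=\mathbb EX^2$. It also shows that $|\langle v,Ay\rangle|$ and $|\langle y,VAv\rangle|$ are both at most $\mathbb EX$. So (5) yields
$$|G|\le\mathbb E\,\frac{1-r}{|\zeta-rz|}+\frac{(\mathbb EX)^2}{\mathbb EX^2}. \tag{6}$$

When $z=1$, we have $|\zeta-r|\ge\frac{15}{16}|1-\zeta|\ge15/T$. The event $z\ne1$ has probability at most $1/16$, and $|\zeta-rz|\ge1-r$ always holds. The first term of (6) is therefore at most $1/15+1/16$. The same case split, with Cauchy–Schwarz, gives
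$$\mathbb EX\le\tfrac{16}{15}+\tfrac14\sqrt{\mathbb EX^2}.$$
Finally, $X\ge T|1-\zeta|/2$ whenever $|z-\zeta|\le1/T$. Thus (4) gives $\mathbb EX^2\ge2^{12}/(16\cdot4)=64$. The second term of (6) is at most $(2/15+1/4)^2$, and so $|G|<0.28$. ∎

### 3.2 Arbitrary phase sets

We obtain controlled queries by Kitaev's swap trick [Kit95], as in [ACC+26]. Keep an eigenvector of the oracle in a reference register, and use controlled swaps to send either the target or the reference through the oracle. Up to a global phase, this implements the controlled version of the oracle divided by the reference eigenvalue.

*Proof of the upper bound in Theorem 1.* Use a uniformly random item as the reference. It is unmarked with probability at least $0.999$. Draw a list of $2^\ell$ independent uniform items, where $8n\le2^\ell<16n$. If $S\neq\emptyset$, the list contains a marked item with probability at least $1-e^{-7}$.

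Let $T$ be admissible for $n$, and set $T_k=2^{16-k/2}\,T$ for $0\le k\le\ell$. By Lemma 5,
$$T_k^2\ge2^{12}\,2^{\ell-k}\,Z_E(1/T_k). \tag{7}$$
To test a sublist of length $2^{\ell-k}$, let $s$ be uniform over its positions, and let $U$ apply to each position the phase of the item stored there. This costs one query. Take a maximal $(1/T_k)$-separated set $\{\theta_j\}\subset E$, and put $\zeta_j=e^{i\theta_j}$ and $w_j\propto|1-\zeta_j|^{-2}$. Then
$$w_j|1-\zeta_j|^2\ge1/Z_E(1/T_k).$$
By (7), this implies $|1-\zeta_j|\ge64/T_k$. A marked position has spectral weight $2^{k-\ell}$, and by maximality its phase is within $1/T_k$ of some $\theta_j$. So (7) also gives (4). Lemma 9 therefore detects a sublist containing a marked item with probability at least $1/4$, and it has no false positives.

Test the whole list, and output NONE if nothing is detected. Otherwise run a binary search, keeping the left half if its test detects a marked item and the right half if not. Repeat the test at depth $k$ a total of $30(k+1)$ times. The overall failure probability is at most
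$$0.001+e^{-7}+\sum_{k\ge0}(3/4)^{30(k+1)}<0.01,$$
and the number of queries is at most $\sum_k90(k+1)T_k=O(T)$. ∎

*Proof of the upper bound in Theorem 3.* By Lemma 5, at the cost of a constant factor we may assume $\varepsilon^2T^2\ge2^{16}N_E(1/T)$. In particular, $T\ge256/\varepsilon$.

Use a maximally mixed reference register. It is a mixture of eigenvectors of $H$, so we may condition on its eigenvalue $\lambda_0$. We then have controlled access to $U=e^{-i(H-\lambda_0)}\otimes I$. Let $s$ be the Bell state $\Phi=d^{-1/2}\sum_x|xx\rangle$.

The spectral measure is the law of $e^{i\omega}$, where $\omega=\lambda_0-\lambda$ and $\lambda$ is a uniformly random eigenvalue of $H$. The promise gives $|\omega|\in E\cup\{0\}$. If $H$ is $\varepsilon$-far from zero, then $\mathbb E\omega^2=\lambda_0^2+\|H\|_2^2/d\ge\varepsilon^2$. At least $3\varepsilon^2/4$ of this expectation comes from
$$E'=\{\omega:\ |\omega|\in E,\ |\omega|\ge\varepsilon/2\}.$$
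Take a maximal $(1/T)$-separated set $\{\theta_j\}\subset E'$, and put $\zeta_j=e^{i\theta_j}$ with uniform weights. There are at most $2N_E(1/T)$ points, and each has $|1-\zeta_j|\ge\varepsilon/4\ge16/T$. Every $\omega\in E'$ is within $1/T$ of some $\theta_j$, and for that $j$ we have $|1-\zeta_j|\ge|\omega|/2$. The left side of (4) is therefore at least
$$\frac{T^2}{2N_E(1/T)}\cdot\frac14\cdot\frac{3\varepsilon^2}{4}\ge2^{12}.$$
Twenty repetitions of the test solve the problem in time $60T$. ∎

### 3.3 Attaining the exact constants

In the next two proofs, $s$ is the uniform superposition over $[d]$ and $\kappa=\sqrt{M/d}$. For a finite phase set, the iterate (3) acts approximately as a rotation in a plane.

*Proof of the upper bound in Theorem 2(b).* Let $\zeta_1,\dots,\zeta_m$ list the points $e^{i\theta}$ with $\theta\in E$. Use (3) with $U=O$ and $a_j=Z^{-1/2}(1-\bar\zeta_j)^{-1}$, so that $y=Z^{-1/2}\,s\otimes\sum_j|j\rangle$.

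The algorithm applies $W^k$ to $v$ and measures whether the state is still $v$. If it is, the output is NONE. Otherwise the algorithm measures the index register and outputs the result. This is always correct when $S=\emptyset$.

Suppose $|S|=M$, and write $e^{i\theta_x}=\zeta_{j(x)}$. Implied constants below depend only on $E$. The kernel of $I-V$ is spanned by the vectors $|x,j(x)\rangle$ with $x\in S$. The projection of $y$ onto it is $\gamma v_\star$, where
$$v_\star=M^{-1/2}\sum_{x\in S}|x,j(x)\rangle,\qquad\gamma=\kappa/\sqrt Z.$$
On the orthogonal complement of this kernel, $I-V$ has an inverse of norm $O(1)$. Use it to define
$$v'=(I-V)^{-1}(y-\gamma v_\star),\qquad\chi=(I-V)^{-1}v'.$$
The vector $v'$ agrees with $v$ on unmarked items. The parts of $y,v,v',\chi$ on marked items have norm $O(\kappa)$. Consequently,
$$\langle y,Vv'\rangle=\frac1c+O(\kappa^2),\qquad\langle y,V\chi\rangle=\frac1Z\sum_j\frac{\bar\zeta_j}{(1-\bar\zeta_j)^2}+O(\kappa^2)=-1+O(\kappa^2),$$
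where we used $\bar\zeta/(1-\bar\zeta)^2=-|1-\zeta|^{-2}$. Substituting into (3) gives
$$Wv'=v'+\gamma v_\star+O(\kappa^2),\qquad Wv_\star=v_\star+c\gamma y,\qquad W\chi=\chi-v'-cy+O(\kappa^2).$$
Put $v''=v_\star+\gamma\chi$. The terms containing $cy$ cancel, and we obtain
$$W(v'\mp iv'')=e^{\pm i\gamma}(v'\mp iv'')+O(\kappa^2).$$
Since $W$ is unitary, errors accumulate at most linearly, so
$$W^kv=\cos(k\gamma)\,v+\sin(k\gamma)\,v_\star+O(\kappa+k\kappa^2).$$
Also $\langle v,v_\star\rangle=O(\kappa)$. For $k=O(1/\kappa)$, the success probability is thus $\sin^2(k\gamma)+O(\kappa)$. A choice of $k=(1+o(1))\arccos(\sqrt\delta)/\gamma$ suffices. ∎

The last two algorithms use Fermi's golden rule. A short run at one detuning covers a narrow band of phases, and we distribute the detunings according to the weight in the sum rule.

*Proof of the upper bound in Theorem 2(a).* Fix $\eta\in(0,1/4)$. Choose an open set $E'\supset E$, with closure in $(0,2\pi)$, such that $\mu(E')\le\mu(E)+\eta$. One round proceeds as follows.

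1. Draw $\phi$ from $\mu$ conditioned on $E'$.
2. Apply $(I+(e^{i\phi}-1)ss^\dagger)\,O$ to $s$ a total of $k$ times.
3. Measure whether the state is $s$. If it is not, measure the index, output it and stop.

If no round stops, output NONE. This is always correct when $S=\emptyset$.

Suppose $|S|=M$, and let $\psi_t$ be the state after $t$ steps. Since $\|(O-I)s\|\le2\kappa$, we have $\|\psi_t-e^{it\phi}s\|\le2t\kappa$. For $x\in S$, put $\beta_t=\sqrt d\,e^{-it\phi}\langle x|\psi_t\rangle-1$. Then $\beta_0=0$ and
$$\beta_{t+1}=e^{i(\theta_x-\phi)}\beta_t+(e^{i\theta_x}-1)e^{-i\phi}+O(k\kappa).$$
The round outputs $x$ with probability
$$|\langle x|(I-ss^\dagger)\psi_k\rangle|^2=\frac{|\beta_k+O(k\kappa)|^2}{d}=\frac{k\,|1-e^{i\theta_x}|^2\,\mathcal F_k(\theta_x-\phi)+O_k(\kappa)}{d},$$
where $\mathcal F_k(\theta)=\frac1k|\sum_{t<k}e^{it\theta}|^2$ is the Fejér kernel. By Fejér's theorem,
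$$\int_{E'}\mathcal F_k(\theta-\phi)\,d\mu(\phi)\longrightarrow|1-e^{i\theta}|^{-2}\qquad(k\to\infty),$$
uniformly for $\theta\in E$. Fix $k$ large and then take $n$ large. Each round then stops with probability at least $(1-\eta)kM/(d\,\mu(E'))$.

When a round stops, the state is orthogonal to $s$ and has equal amplitudes on all unmarked items. By Cauchy–Schwarz, the weight $W_{\mathrm{un}}$ on those items satisfies $W_{\mathrm{un}}(1-\kappa^2)\le\kappa^2(1-W_{\mathrm{un}})$, so $W_{\mathrm{un}}\le\kappa^2$.

Run $\lceil(1+2\eta)\,d\,\mu(E')\ln(1/\delta)/(kM)\rceil$ rounds. For large $n$, the failure probability is at most $\delta^{(1+2\eta)(1-\eta)}+\kappa^2\le\delta$. Since $\eta$ is arbitrary, the bound follows. ∎

For certification, simulating $H-H_0$ could double the width of the spectrum. We instead cancel only the part of $H_0$ that moves the Bell state.

*Proof of the upper bound in Theorem 4.* Let $H$ and $H_0$ act on half of the Bell state $\Phi$, and let $\Pi=\Phi\Phi^\dagger$. For a detuning $\lambda$, define the known control
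$$C_\lambda=\lambda\Pi-H_0\Pi-\Pi H_0.$$
One round evolves $\Phi$ under $H+C_\lambda$ for time $\tau$, and rejects if a measurement finds the state orthogonal to $\Phi$.

To implement this evolution, follow each query of duration $\tau/\ell$ by the known unitary $e^{-i(H_0+C_\lambda)\tau/\ell}e^{iH_0\tau/\ell}$. If $H=H_0$, the round never rejects, because $(H_0+C_\lambda)\Phi=\lambda\Phi$. For general $H$, the Trotter error tends to zero uniformly as $\ell\to\infty$, at no cost in evolution time. It therefore suffices to analyze the limit.

Put $\xi=(H-H_0)\Phi$ and $\sigma=\|\xi\|=\|H-H_0\|_2/\sqrt d\le2$. Both Hamiltonians are traceless, so $\xi\perp\Phi$ and
$$H+C_\lambda=B+\lambda\Pi+(\xi\Phi^\dagger+\Phi\xi^\dagger),\qquad B=(I-\Pi)H(I-\Pi).$$
The term in parentheses has norm $\sigma$. By Duhamel's formula, the final component orthogonal to $\Phi$ is within $\sigma^2\tau^2/2$ of
$$-i\int_0^\tau e^{-iB(\tau-t)}e^{-i\lambda t}\,\xi\,dt.$$
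Let $\varrho$ be the spectral measure of $B$ in $\xi/\sigma$, which is supported in $[-1,1]$. The rejection probability is at least
$$\sigma^2\int K_\tau(\omega-\lambda)\,d\varrho(\omega)-\sigma^3\tau^3,\qquad K_\tau(x)=\frac{4\sin^2(x\tau/2)}{x^2}. \tag{8}$$

Fix $\eta\in(0,1/4)$, take $\tau=2/\eta^2$, and draw $\lambda$ uniformly from $[-1-\eta,1+\eta]$. We have $\int_{-\eta}^\eta K_\tau\ge2\pi\tau-8/\eta$. So there is a $\sigma_0=\sigma_0(\eta)>0$ such that, for $\sigma\le\sigma_0$, the average of (8) is at least
$$\sigma^2\tau\,\frac{\pi-2\eta}{1+\eta}-\sigma^3\tau^3>(1-2\eta)\,\pi\sigma^2\tau.$$
For $\sigma>\sigma_0$, use a round with $\lambda=0$ and $\tau=1/4$ instead. By (8), it rejects with probability at least $\sigma_0^2/40$.

Let $\delta'=\delta/(1-\alpha)$, and run enough rounds of each kind to reach acceptance probability at most $\delta'$ in its range of $\sigma\ge\varepsilon$. This gives perfect completeness and soundness error $\delta'$ in total time
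$$\frac{\ln(1/\delta')}{(1-2\eta)\,\pi\varepsilon^2}+O_{\eta,\delta'}(1).$$
Rejecting at the outset with probability $\alpha$ turns these errors into $\alpha$ and $\delta$. Since $\eta$ is arbitrary, the theorem follows. ∎
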